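\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\bto}{\overset{d^*}{\to}}
\newcommand{\cN}{\mathcal N}

\title{Residual-Based Block Bootstrap for Stable Periodic Vector Autoregressions:\\ Fourth Moments, Long Blocks and Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

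\begin{abstract}
Dzikowski and Jentsch study the residual-based seasonal block bootstrap for linearly restricted periodic vector autoregressions. Their consistency theorem assumes a correctly specified model, mixing errors with more than eight moments, and a block length $b\to\infty$ with $b^3/N\to0$, where $N$ is the number of cycles. We prove consistency for every $b\to\infty$ with $b/N\to0$, under fourth moments and a weaker dependence condition that does not require mixing. We then drop correct specification and ask only that the best-fitting restricted model be unique and stable. The bootstrap estimator now acquires an explicit drift of order $1/b$. When this drift is nonzero, the bootstrap is consistent for the best-fitting parameters if and only if $b^2/N\to\infty$. A change of centering, computed from the same bootstrap draws, restores consistency over the whole range of block lengths. The results carry over to smoothly identified structural impulse responses and include ordinary vector autoregressions. We also show by example that the variant which resamples standardized residuals across seasons can be inconsistent.
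\end{abstract}

\section{Introduction}

Seasonality in macroeconomic data need not be confined to the mean. Periodic vector autoregressions (PVARs) account for this by letting the dynamics and the error variances change with the season. Least squares theory for these models was developed by Ursu and Duchesne (2009) for independent errors and by Boubacar Ma\"inassara and Ursu (2023) for errors that are merely uncorrelated. Dzikowski and Jentsch (2024), henceforth DJ, turned PVARs into a tool for structural analysis and kept the number of parameters manageable by restrictions across seasons. Their inference rests on a joint central limit theorem (CLT) for the coefficient and covariance estimators and on the consistency of a residual-based seasonal block bootstrap; these are their Theorems 3.1 and 5.1.

For a sample of $N$ cycles, the bootstrap theorem of DJ requires errors with more than eight moments and a polynomial mixing rate, a block length $b\to\infty$ with $b^3/N\to0$, and a model that is exactly true, restrictions included. The eighth-order and cube-root conditions go back to the theory for non-periodic VARs in Br\"uggemann et al.\ (2016) and Jentsch and Lunsford (2019, 2022), on which recent extensions such as Empting et al.\ (2026) also build. We know of no result that removes them for this bootstrap, even without seasons. The conditions matter in practice. Two of the three conditionally heteroskedastic designs in the simulations of DJ have infinite eighth moments. Moreover, restrictions across seasons are typically chosen for parsimony and can only be expected to hold approximately.

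In this paper, we assume that the data are periodically stationary and ergodic with finite fourth moments, that the best-fitting restricted model is unique and stable, and that the sample second moments behave as they do under short-range dependence (Assumption \ref{A2}). The last requirement follows from the mixing condition of Doukhan et al.\ (1994) at the level of fourth moments, or from summable physical dependence in $L^4$. It is weaker than what DJ assume for their CLT alone. For all block lengths with $b\to\infty$ and $b/N\to0$, we prove the following.
\begin{itemize}
\item[(1)] If the model is correctly specified, the seasonal block bootstrap of DJ is consistent without any modification. In general, neither the order of the moments nor the range of block lengths can be improved further.
\item[(2)] If the model is misspecified, the bootstrap estimator is displaced by an explicit vector divided by $b$. When this vector is nonzero, consistency holds exactly when $b^2/N\to\infty$. For the affected parameters, percentile intervals then have limiting coverage zero throughout the range $b^3/N\to0$.
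\item[(3)] If the bootstrap estimator is centered at the least squares fit to the pooled bootstrap samples, the bootstrap is consistent whether or not the model is correct.
\end{itemize}
In (2) and (3), the target of inference is the best-fitting, or pseudo-true, parameter. All three statements concern the scheme that keeps each residual in its season. DJ also state their theorem for a variant that resamples standardized residuals across seasons, and we give a counterexample to that part.

Several ingredients have precedents. For sample means, the block bootstrap is known to work for all $b=o(N)$ under little more than the CLT; see Radulovi\'c (1996), Synowiecki (2007) for periodic series, and Tewes et al.\ (2019). Our Lemma \ref{L1} adapts their reasoning to the seasonal blocks of Dudek et al.\ (2014). Resampling blocks of observations is also known to tolerate misspecification (Gon\c{c}alves and White, 2004). These results do not cover samples that are rebuilt recursively from estimated coefficients. Block resampling of residuals that are still correlated is the post-blackening method of Davison and Hinkley (1997), and it was analyzed for integrated series by Paparoditis and Politis (2003) and Jentsch et al.\ (2015). That joins between blocks of raw data cause a bias of order $1/b$ is classical; see K\"unsch (1989), Andrews (2004) and, recently, Street and Sykulski (2026). Recentering by bootstrap expectations is likewise a familiar device (Hall and Horowitz, 1996). Our contribution is the analysis of the joins in the recursive scheme. Within each block, the bootstrap path equals a stretch of the observed path plus a geometrically decaying transient. The transients have negligible variance under fourth moments, and their mean can be computed.

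Section \ref{S2} introduces PVARs as working models. Section \ref{S3} treats estimation and the joint CLT. Section \ref{S4} contains the bootstrap theory, and Section \ref{S5} concludes. The proofs are collected in the appendix.

\section{Periodic Vector Autoregressions as Working Models}\label{S2}

Let $\{y_t\}_{t\in\mathbb Z}$ be an $m$-dimensional process with $S$ seasons per cycle. Every quantity indexed by a season is extended periodically to $\mathbb Z$. We fit the model
\begin{equation}\label{model}
y_t=\nu(t)+A_1(t)y_{t-1}+\dots+A_p(t)y_{t-p}+\epsilon_t,
\end{equation}
where $m,S,p\ge1$ are fixed. The vector $\beta$ stacks all intercepts and autoregressive coefficients. It is restricted to an affine set $\mathcal R=\{R\gamma+r_0\}$, where $r_0$ is known, $R$ is known with full column rank, and $\gamma$ is free. This covers restrictions within and across seasons, as well as lag orders that vary with the season. For $S=1$ we obtain a VAR.

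Put $Y_t=(y_t',\dots,y_{t-p+1}')'$ and $z_t=(1,y_t',Y_{t-1}')'$. The error associated with $\beta$ is
\[
\epsilon_t(\beta)=K_t(\beta)z_t,\qquad K_t(\beta)=\bigl(-\nu(t),I_m,-A_1(t),\dots,-A_p(t)\bigr).
\]
Let $\mathbf A(t)$ be the $mp\times mp$ companion matrix of $A_1(t),\dots,A_p(t)$. Set $F_{a,0}=I_{mp}$ and, for $r\ge1$,
\begin{equation}\label{FP}
F_{a,r}(\beta)=\mathbf A(a+r)\cdots\mathbf A(a+1),\qquad
P_{a,r}(\beta)=\begin{pmatrix}0\\ (I_m,0,\dots,0)F_{a,r}(\beta)\\ F_{a,r-1}(\beta)\end{pmatrix}.
\end{equation}
These matrices describe how the model forgets its initial state. Suppose that two paths solve \eqref{model} with the same coefficients and errors after time $a$, and that their states $Y_a$ differ by $D$. Then their states at time $a+r$ differ by $F_{a,r}D$, and their vectors $z_{a+r}$ differ by $P_{a,r}D$. In particular, $K_{a+r}P_{a,r}=0$. We call $\beta$ \emph{stable} if $F_{0,S}(\beta)$ has spectral radius less than one, which is the usual causality condition.

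Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|X\|_q=(E|X|^q)^{1/q}$. The constant $C$ may change from line to line.

\section{Estimation and Asymptotic Inference}\label{S3}

\subsection{Restricted Least Squares}

We observe $Y_0$ and $y_1,\dots,y_T$, where $T=SN$. For an $S$-tuple $M=(M(1),\dots,M(S))$ of symmetric matrices, define
\[
\beta(M)=\arg\min_{\beta\in\mathcal R}\sum_{s=1}^S\operatorname{tr}\bigl\{K_s(\beta)M(s)K_s(\beta)'\bigr\},
\qquad \Sigma_s(M)=K_s(\beta(M))M(s)K_s(\beta(M))',
\]
with an arbitrary fixed value when there is no unique minimizer. Let $g(M)$ stack $\beta(M)$ and the vectors $\operatorname{vech}\Sigma_s(M)$. Tuples are treated as vectors whenever convenient. With
\[
\wh M(s)=\frac1N\sum_{n=0}^{N-1}z_{Sn+s}z_{Sn+s}',\qquad M_0(s)=E(z_sz_s'),
\]
the estimator and its target are
\[
\wh\theta=(\wh\beta',\wh\sigma')'=g(\wh M),\qquad \theta_0=(\beta_0',\sigma_0')'=g(M_0).
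\]
This is the estimator of DJ, apart from a degrees-of-freedom factor $1+O(N^{-1})$ in $\wh\sigma$ that affects none of our results. When the argument $\beta$ is omitted, it is $\beta_0$, and a hat indicates evaluation at $\wh\beta$. We call the model \emph{correctly specified} if the errors $\epsilon_t=\epsilon_t(\beta_0)$ have mean zero and are serially uncorrelated.

\subsection{Asymptotic Theory}

\begin{assumption}[Stable Best Fit]\label{A1}\
\begin{itemize}
\item[(i)] The sequence $\{(y_{Sn+1},\dots,y_{Sn+S})\}_{n\in\mathbb Z}$ is strictly stationary and ergodic, and $E|y_t|^4<\infty$.
\item[(ii)] The function $\sum_{s=1}^SE|\epsilon_s(\beta)|^2$ has a unique minimizer $\beta_0$ on $\mathcal R$, and $\beta_0$ is stable.
\end{itemize}
\end{assumption}

The criterion in (ii) is quadratic in $\gamma$, so uniqueness means that its Hessian is positive definite. Hence $g$ is smooth near $M_0$. We write $\dot g$ for its derivative at $M_0$. Further, let
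\[
Z_n=\bigl(z_{Sn+s}z_{Sn+s}'-M_0(s)\bigr)_{s=1,\dots,S},\qquad U_n=Z_0+\dots+Z_{n-1}.
\]

\begin{assumption}[Short-Range Dependent Second Moments]\label{A2}\
\begin{itemize}
\item[(i)] We have $n^{-1}\Var(U_n)\to\Omega$. For each fixed $q$, the vectors $n^{-1/2}(U_{in}-U_{(i-1)n})$, $i=1,\dots,q$, converge jointly in distribution to independent $\cN(0,\Omega)$ vectors.
\item[(ii)] For some $C,\kappa<\infty$ and all $n\ge1$, $h\ge0$ and $s$,
\[
\Bigl\|\sum_{i=0}^{n-1}\bigl(y_{Si+s}y_{Si+s-h}'-E(y_sy_{s-h}')\bigr)\Bigr\|_2\le C(1+h)^\kappa\sqrt n .
\]
\end{itemize}
\end{assumption}

The matrix $\Omega$ may be singular. Part (ii) will be needed only for the unmodified bootstrap under correct specification. The following sufficient condition is easier to check.

\begin{assumption}[Periodic Filter of a Weakly Dependent Sequence]\label{A3}
We have $y_t=\mu(t)+\sum_{k\ge0}\Psi_k(t)\eta_{t-k}$, where $\mu$ and $\Psi_k$ are periodic and $\sum_k\sqrt{k+1}\,|\Psi_k(s)|<\infty$ for each $s$. The vectors $\boldsymbol\eta_n=(\eta_{Sn+1}',\dots,\eta_{Sn+S}')'$ are strictly stationary with finite fourth moments and satisfy one of the following.
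\begin{itemize}
\item[(M)] They are $\alpha$-mixing with $\sum_{h\ge1}\int_0^{\alpha(h)}Q(u)^4du<\infty$, where $Q(u)=\inf\{x\ge0:P(|\boldsymbol\eta_0|>x)\le u\}$.
\item[(P)] They have the form $\boldsymbol\eta_n=f(e_n,e_{n-1},\dots)$ with i.i.d.\ $e_n$, and $\sum_{n\ge0}\|\boldsymbol\eta_n-\widetilde{\boldsymbol\eta}_n\|_4<\infty$, where $\widetilde{\boldsymbol\eta}_n$ results from replacing $e_0$ by an independent copy.
\end{itemize}
\end{assumption}

The $\eta_t$ need not be uncorrelated, so $\eta_t=y_t$ is allowed. Condition (P) uses the physical dependence measure of Wu (2005).

\begin{theorem}[Joint CLT]\label{T1}\
\begin{itemize}
\item[(a)] Assumption \ref{A3} implies Assumption \ref{A1}(i) and both parts of Assumption \ref{A2}.
\item[(b)] Under Assumptions \ref{A1} and \ref{A2}(i), $\sqrt N(\wh\theta-\theta_0)\dto\cN(0,V)$ with $V=\dot g\Omega\dot g'$.
\end{itemize}
\end{theorem}

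The proof, in Appendix \ref{AppA}, combines standard limit theorems. The theorem identifies the law that the bootstrap has to reproduce.

\begin{remark}[Relationship to DJ]
For their CLT, DJ assume a true, stable PVAR with errors $H_0(t)w_t$. Here $H_0(t)$ is nonsingular and $w_t$ is a strictly stationary white noise with $E|w_t|^{4+2\delta}<\infty$ and $\sum_hh^2\alpha(h)^{\delta/(6+\delta)}<\infty$. Nonsingular error variances give the uniqueness in Assumption \ref{A1}(ii). By H\"older's inequality, (M) holds for $\eta_t=w_t$ as soon as $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$. Thus the assumptions of their CLT imply all of ours, and the additional assumption of their bootstrap theorem is not needed.
\end{remark}

\begin{remark}[GARCH Errors]
Let $w_t=\sigma_tv_t$ with i.i.d.\ standard normal $v_t$ and $\sigma_t^2=a_0+(b_1+a_1v_{t-1}^2)\sigma_{t-1}^2$. The moment of order $2k$ is finite exactly when $E(b_1+a_1v_0^2)^k<1$ (Bollerslev, 1986). If this holds for $k=2$, the variance recursion contracts in $L^2$. Since $|\sigma-\widetilde\sigma|^4\le|\sigma^2-\widetilde\sigma^2|^2$, condition (P) follows. Designs G2 and G3 of DJ have $(a_1,b_1)=(0.3,0.6)$ and $(0.5,0)$. The expectations are $0.99$ and $0.75$ for $k=2$, but exceed $2.7$ and $6.5$ for $k=4$. These designs violate the eighth-moment condition and are covered here.
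\end{remark}

\section{Bootstrap Inference}\label{S4}

\subsection{Bootstrap Scheme}\label{S41}

Choose a non-random block length $b=b_N$. Put $l=\lceil T/b\rceil$, $t_j=(j-1)b$ and $b_j=\min(b,T-t_j)$ for $j=1,\dots,l$. Let
\[
\mathcal K_a=\{k:0\le k\le T-b,\ k\equiv a \bmod S\}.
\]
The residual-based seasonal block bootstrap of DJ consists of the following steps.\footnote{The index set in DJ leaves out the block that ends at $T$. Our proofs apply to either convention.}
\begin{itemize}
\item[(1)] Draw $k_1,\dots,k_l$ independently, with $k_j$ uniform on $\mathcal K_{t_j}$.
\item[(2)] Set $\epsilon^*_{t_j+r}=\wh\epsilon_{k_j+r}$ for $1\le r\le b_j$, where $\wh\epsilon_t=\epsilon_t(\wh\beta)$.
\item[(3)] Starting from $Y_0^*=Y_0$, generate $y_1^*,\dots,y_T^*$ from \eqref{model} with coefficients $\wh\beta$ and errors $\epsilon_t^*$.
\item[(4)] Compute the moment matrices $\wh M^*$ of this sample and $\wh\theta^*=g(\wh M^*)$.
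\end{itemize}
Probabilities and moments conditional on the data carry a star. We write $X_N^*\bto X$ if the bounded Lipschitz distance between the conditional law of $X_N^*$ and the law of $X$ tends to zero in probability. DJ use the law of $\sqrt N(\wh\theta^*-\wh\theta)$. We also consider $\sqrt N(\wh\theta^*-\theta^\dagger)$, where
\begin{equation}\label{center}
\theta^\dagger=g(M^\dagger),\qquad M^\dagger=E^*\wh M^*.
\end{equation}
Thus $\theta^\dagger$ is the pseudo-true parameter of the bootstrap world. We call either version \emph{consistent} if it converges to $\cN(0,V)$ in the sense just defined.

\subsection{Bootstrap Theory}

For a matrix $A$, let $\iota_t(A)$ be the $S$-tuple with $A$ in the season of $t$ and zeros elsewhere. Define
\begin{equation}\label{Lambda}
G_{a,r}=\Cov(z_{a+r}-P_{a,r}Y_a,\,Y_a),\qquad
\Lambda(a)=-\sum_{r=1}^\infty\iota_{a+r}\bigl(P_{a,r}G_{a,r}'+G_{a,r}P_{a,r}'\bigr).
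\end{equation}
The series converges by stability. We will see that $\Lambda(a)$ is the limiting mean effect on $N\wh M^*$ of one join placed after season $a$. The seasons in which joins occur depend on $d=\gcd(b,S)$. For a divisor $d$ of $S$, we therefore put
\begin{equation}\label{Delta}
\bar\Lambda_d=d\sum_{i=1}^{S/d}\Lambda(id),\qquad \Delta_d=\dot g\,\bar\Lambda_d .
\end{equation}
Note that $z_{a+r}-P_{a,r}Y_a$ is an affine function of $\epsilon_{a+1},\dots,\epsilon_{a+r}$. By stability, $Y_a$ is an $L^2$ limit of affine functions of $\epsilon_t$, $t\le a$. Hence all $G_{a,r}$ vanish under correct specification.

\begin{theorem}[Residual-Based Seasonal Block Bootstrap]\label{T2}
Let Assumptions \ref{A1} and \ref{A2}(i) hold, and let $b\to\infty$ with $b/N\to0$.
\begin{itemize}
\item[(a)] Whether or not the model is correctly specified,
\[
\sqrt N(\wh\theta^*-\theta^\dagger)\bto\cN(0,V).
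\]
\item[(b)] The two centers satisfy
\[
\theta^\dagger-\wh\theta=b^{-1}\Delta_{\gcd(b,S)}+o_P\bigl(b^{-1}+N^{-1/2}\bigr).
\]
\item[(c)] If the model is correctly specified and Assumption \ref{A2}(ii) holds, then $\theta^\dagger-\wh\theta=o_P(N^{-1/2})$, and
\[
\sqrt N(\wh\theta^*-\wh\theta)\bto\cN(0,V).
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{AppB}. By P\'olya's theorem, the bootstrap and sampling distribution functions in (a) and (c) are uniformly close in probability for any subvector whose coordinates have positive limiting variances. Coordinates fixed by the restrictions vanish on both sides and may be added. Part (b) determines what happens to the usual centering when the model is wrong.

\begin{corollary}[Square-Root Threshold]\label{C1}
Under the assumptions of Theorem \ref{T2}(a), the bootstrap centered at $\wh\theta$ is consistent if $b^2/N\to\infty$. Suppose further that $\gcd(b,S)=d$ for all $N$.
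\begin{itemize}
\item[(i)] If $\sqrt N/b\to\lambda<\infty$, then $\sqrt N(\wh\theta^*-\wh\theta)\bto\cN(\lambda\Delta_d,V)$.
\item[(ii)] If $\Delta_d\ne0$, then $b^2/N\to\infty$ is also necessary for consistency.
\item[(iii)] If $b^2/N\to0$ and the $i$th coordinate of $\Delta_d$ is nonzero, then the equal-tailed percentile interval of any fixed level in $(0,1)$ covers $\theta_{0,i}$ with probability tending to zero.
\end{itemize}
\end{corollary}

\begin{example}[One False Restriction Across Seasons]\label{Ex}
Let $m=1$, $S=2$ and $y_t=\phi_ty_{t-1}+(1-\phi_t^2)^{1/2}w_t$, with $|\phi_1|,|\phi_2|<1$ and i.i.d.\ standard normal $w_t$. Fit a first-order model with zero intercept and a slope that is common to both seasons. The pseudo-true slope is $\bar\phi=(\phi_1+\phi_2)/2$. With $\psi=(\phi_1-\phi_2)/2$, the slope coordinates of $\Delta_1$ and $\Delta_2$ are
\[
\frac{\bar\phi\,\psi^2}{1-\bar\phi^2\phi_1\phi_2}\qquad\text{and}\qquad
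-\frac{\psi(1-\bar\phi\phi_1)}{1-\bar\phi^2\phi_1\phi_2},
\]
respectively; see Appendix \ref{AppC}. Both are nonzero when $|\phi_1|\ne|\phi_2|$. The threshold then applies to odd and to even block lengths.
\end{example}

\begin{remark}[Computing the Center]
Given $L$ bootstrap samples, average their moment matrices and apply $g$. This amounts to one least squares fit to the pooled bootstrap regressions. By Lemmas \ref{L1} and \ref{L2}, the average has conditional mean squared error $O_P((NL)^{-1})$ as an estimate of $M^\dagger$. The error in $\theta^\dagger$ is therefore negligible at the scale $N^{-1/2}$ whenever $L\to\infty$. No second layer of resampling is needed.
\end{remark}

\begin{remark}[Sharpness]
Take $S=m=1$ and restrict the slopes to zero. Then $\wh\theta$ consists of the sample mean and variance, and the scheme is the moving block bootstrap. For i.i.d.\ data with finite variance, the converse of the classical CLT shows that $\sqrt N(\wh\sigma-\sigma_0)$ is asymptotically normal only if $Ey_t^4<\infty$. For the sample mean, the bootstrap fails in general if $b$ is bounded or proportional to $N$; see Lahiri (2001). Hence neither the moment order nor the range of block lengths in Theorem \ref{T2} can be relaxed in general.
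\end{remark}

\subsection{Structural Impulse Responses}

The reduced-form response $\Phi_k^{IR}(s)$ at horizon $k$ to a shock in season $s$ is the upper left $m\times m$ block of $F_{s,k}(\beta)$. An identification scheme supplies impact matrices $H_0(s)$, and the structural responses are $\Theta_k(s;\theta)=\Phi_k^{IR}(s)H_0(s)$. We allow $H_0(s)$ to depend on both $\beta$ and $\sigma$, as it does under long-run restrictions.

\begin{corollary}[Bootstrap for Impulse Responses]\label{C2}
Let the assumptions of Theorem \ref{T2}(a) hold, and let each $H_0(s)$ be a continuously differentiable function of $\theta$ near $\theta_0$. Then the arrays
\[
\sqrt N\bigl\{\Theta_k(s;\wh\theta)-\Theta_k(s;\theta_0)\bigr\}
\qquad\text{and}\qquad
\sqrt N\bigl\{\Theta_k(s;\wh\theta^*)-\Theta_k(s;\theta^\dagger)\bigr\}
\]
have the same Gaussian limit over any finite set of pairs $(k,s)$, the second in the sense of $\bto$. The suprema of their norms over all $k\ge0$ and all $s$ also have the same limit law. Under the assumptions of Theorem \ref{T2}(c), or if $b^2/N\to\infty$, one may replace $\theta^\dagger$ by $\wh\theta$.
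\end{corollary}

\subsection{Resampling Standardized Residuals}

The second scheme of DJ forms $\wh u_t=\Sigma_t(\wh M)^{-1/2}\wh\epsilon_t$, draws the $k_j$ uniformly from $\{0,\dots,T-b\}$, and sets $\epsilon^*_{t_j+r}=\Sigma_{t_j+r}(\wh M)^{1/2}\wh u_{k_j+r}$. Moving a residual to another season changes its weight in the normal equations. The next result shows that this can shift the bootstrap law by a random amount. Thus Theorem 5.1 of DJ does not hold for this variant in the stated generality.

\begin{proposition}[Inconsistency of the Standardized Scheme]\label{P1}
Let $m=1$, $S=2$ and $y_t=\nu+\tau_tw_t$, with i.i.d.\ standard normal $w_t$ and positive $\tau_1\ne\tau_2$. Fit the correctly specified model with a common intercept and slopes restricted to zero. For any block lengths with $b/N\to0$, the standardized scheme centered at $\wh\nu$ is inconsistent for the law of $\sqrt N(\wh\nu-\nu)$.
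\end{proposition}

\section{Conclusion}\label{S5}

For stable, correctly specified PVARs, the residual-based seasonal block bootstrap is valid under fourth moments and short-range dependence, for all block lengths with $b\to\infty$ and $b/N\to0$. Under misspecification, the joins between blocks produce a drift of order $1/b$, which dominates the sampling error when it is nonzero and $b^2/N\to0$. Centering at the pooled bootstrap fit removes the drift and is asymptotically equivalent to the usual centering when the model is correct. The resulting intervals concern the best-fitting model, and they do not correct for its distance from the true dynamics. Our results are first-order and pointwise, with fixed dimension, period and lag order.

\appendix

\section{Proof of Theorem \ref{T1}}\label{AppA}

Part (b) follows from $\sqrt N(\wh M-M_0)=N^{-1/2}U_N$ and the delta method.

For (a), the sequence $\boldsymbol\eta_n$ is ergodic under (M) and under (P), and the filter converges in $L^4$. This gives Assumption \ref{A1}(i). Put $v_n=(1,\boldsymbol\eta_n')'$. Then $v_n$ satisfies the same condition as $\boldsymbol\eta_n$. For (M), this uses $\sum_h\alpha(h)<\infty$, which holds because $Q$ is bounded away from zero near the origin unless $\boldsymbol\eta_0=0$ almost surely. We can write
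\[
z_{Sn+s}=\sum_{k\ge0}\Pi_{s,k}v_{n-k},\qquad \sum_{k\ge0}\sqrt{k+1}\,|\Pi_{s,k}|<\infty .
\]
Let $\pi_n^{(h)}=v_n\otimes v_{n-h}-E(v_n\otimes v_{n-h})$ for $h\ge0$. We claim that
\begin{equation}\label{prod}
\Bigl\|\sum_{i=0}^{n-1}\pi_i^{(h)}\Bigr\|_2\le C\sqrt{n(1+h)},
\end{equation}
and that every vector sequence given by a fixed linear function of finitely many $\pi_{n-k}^{(h)}$ has the properties in Assumption \ref{A2}(i).

Suppose first that (M) holds. We use two known facts. Rio's (1993) inequality states that $|\Cov(X_1,X_2)|\le4\int_0^\alpha Q_1Q_2$, where $\alpha$ is the mixing coefficient between $X_1$ and $X_2$ and $Q_i$ is the upper quantile function of $|X_i|$. The theorem of Doukhan et al.\ (1994) states that a centered, strictly stationary, $\alpha$-mixing real sequence in $L^2$ with $\sum_j\int_0^{\alpha(j)}Q_1^2<\infty$ obeys the CLT, with convergence of the normalized variances to the possibly zero limiting variance.

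If $Q_v$ is the upper quantile function of $|v_0|$, that of $|v_n||v_{n-h}|$ is at most $Q_v(u/2)^2$. The mixing coefficient of $\pi^{(h)}$ at lag $j>h$ is at most $\alpha(j-h)$. The Cauchy--Schwarz inequality for lags up to $h$ and Rio's inequality for larger lags give \eqref{prod}. The same quantile bound shows that finite linear combinations satisfy the condition of Doukhan et al. By the Cram\'er--Wold device, they obey the multivariate CLT with converging variances. To obtain independence in the limit, delete $\lfloor\sqrt n\rfloor$ terms from the start of each of the $q$ blocks. This changes the normalized sums by $o(1)$ in $L^2$. By mixing, the joint distribution function of the shortened sums differs from the product of their distribution functions by $o(1)$.

Suppose next that (P) holds, and put $\vartheta_n=\|v_n-\widetilde v_n\|_4$, which is zero for $n<0$. H\"older's inequality gives $\|\pi_n^{(h)}-\widetilde\pi_n^{(h)}\|_2\le C(\vartheta_n+\vartheta_{n-h})$, whose sum over $n$ is bounded uniformly in $h$. For a centered causal sequence with $\Theta=\sum_n\|X_n-\widetilde X_n\|_2<\infty$, the sum of $n$ terms has $L^2$ norm at most $\Theta\sqrt n$. It also differs by $o(\sqrt n)$ in $L^2$ from a martingale with stationary, ergodic, square-integrable increments (Wu, 2005; 2007, Theorem 1). Apply this to each coordinate. The first statement gives \eqref{prod}, and the second gives the rest of the claim by the functional CLT for martingales.

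Finally,
\[
Z_n(s)=\sum_{k,j\ge0}\Pi_{s,k}\bigl\{v_{n-k}v_{n-j}'-E(v_{n-k}v_{n-j}')\bigr\}\Pi_{s,j}' .
\]
Let $U_n^{(k_0)}$ be the partial sum obtained by keeping only $k,j\le k_0$. By \eqref{prod},
\[
\sup_n\frac{\|U_n-U_n^{(k_0)}\|_2}{\sqrt n}\le C\sum_s\sum_{\max(k,j)>k_0}|\Pi_{s,k}||\Pi_{s,j}|\sqrt{1+|k-j|}\to0
\quad\text{as }k_0\to\infty .
\]
Hence the limiting variances of the truncated sums converge to some $\Omega$, and $n^{-1}\Var(U_n)\to\Omega$. The joint convergence passes to the limit by Proposition 6.3.9 of Brockwell and Davis (1991). Expanding $y_{Sn+s}y_{Sn+s-h}'$ in the same way gives Assumption \ref{A2}(ii) with $\kappa=1/2$. \hfill$\square$

\section{Proof of Theorem \ref{T2}}\label{AppB}

We split $\wh M^*$ exactly into a sum over copied blocks and a sum over joins. Lemmas \ref{L1}--\ref{L3} below treat the two parts.

By stability, $|F_{0,nS}(\beta_0)|<1/2$ for some $n$, and this remains true on a closed ball $\mathcal B$ around $\beta_0$. Submultiplicativity gives geometric decay of $F_{a,r}$ on $\mathcal B$. Differentiating the product in \eqref{FP} once or twice adds a factor of order at most $r^2$. Thus there is $\rho\in(0,1)$ such that
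\begin{equation}\label{geom}
F_{a,r},\ P_{a,r}\text{ and their first two derivatives in $\beta$ are bounded by }C\rho^r\text{ on }\mathcal B .
\end{equation}
Since $P(\wh\beta\in\mathcal B)\to1$, we use these bounds at $\wh\beta$ without further comment.

The observed series solves \eqref{model} with coefficients $\wh\beta$ and errors $\wh\epsilon_t$ for $1\le t\le T$. As $k_j\equiv t_j \bmod S$, the bootstrap path after $t_j$ and the observed path after $k_j$ follow the same recursion with the same errors for $b_j$ steps. With $D_j=Y^*_{t_j}-Y_{k_j}$, this yields
\begin{equation}\label{couple}
z^*_{t_j+r}=z_{k_j+r}+\wh P_{t_j,r}D_j,\qquad Y^*_{t_j+r}=Y_{k_j+r}+\wh F_{t_j,r}D_j,\qquad 1\le r\le b_j .
\end{equation}
Put $\zeta_t=\iota_t(z_tz_t'-M_0(t))$. Taking outer products in \eqref{couple}, we get
\begin{equation}\label{decomp}
N(\wh M^*-M_0)=B^*+J^*,\qquad B^*=\sum_{j=1}^l\sum_{r=1}^{b_j}\zeta_{k_j+r},\qquad J^*=\sum_{j=1}^lJ_j,
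\end{equation}
where
\begin{equation}\label{Jj}
J_j=\sum_{r=1}^{b_j}\iota_{t_j+r}\Bigl(\wh P_{t_j,r}D_jz_{k_j+r}'+z_{k_j+r}D_j'\wh P_{t_j,r}'+\wh P_{t_j,r}D_jD_j'\wh P_{t_j,r}'\Bigr).
\end{equation}
Since $l/N\to0$, Lemmas \ref{L1}(ii) and \ref{L2} give
\[
\sqrt N(\wh M^*-M^\dagger)\bto\cN(0,\Omega).
\]
Lemmas \ref{L1}(i) and \ref{L3} give
\[
M^\dagger-\wh M=N^{-1}E^*J^*+O_P(\sqrt b/N)=b^{-1}\bar\Lambda_{\gcd(b,S)}+o_P(b^{-1}+N^{-1/2}).
\]
In particular, $M^\dagger\pto M_0$. Under the conditions of (c), the same lemmas give
\[
M^\dagger-\wh M=O_P\bigl(b^{-1}N^{-1/2}+\sqrt b/N\bigr)=o_P(N^{-1/2}).
\]
As $g$ is continuously differentiable, $g(M_1)-g(M_2)=\dot g(M_1-M_2)+o(|M_1-M_2|)$ when $M_1,M_2\to M_0$. Applying this to the pairs $(\wh M^*,M^\dagger)$ and $(M^\dagger,\wh M)$ proves (a), (b) and (c). \hfill$\square$

\medskip
In the lemmas, Assumptions \ref{A1} and \ref{A2}(i) hold, $b\to\infty$ and $b/N\to0$. We write $\wh E_a$ for the average over $k\in\mathcal K_a$ and $N_a$ for the size of $\mathcal K_a$. Then $0\le N-N_a\le b$, and we take $N$ so large that $N_a\ge N/2$.

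\begin{lemma}[Copied Blocks]\label{L1}\
\begin{itemize}
\item[(i)] $E^*B^*-N(\wh M-M_0)=O_P(\sqrt b)$.
\item[(ii)] $N^{-1}\Var^*(B^*)\pto\Omega$ and $N^{-1/2}(B^*-E^*B^*)\bto\cN(0,\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|U_n\|_2\le C\sqrt n$. Hence a sum of $\zeta_t$ over $n$ consecutive dates, or over $n$ consecutive dates of one season, has $L^2$ norm at most $C\sqrt n$.

(i) Let $\bar\zeta_s=N^{-1}\sum_{n=0}^{N-1}\zeta_{Sn+s}$ for $s=1,\dots,S$. For $1\le r\le b$, the set $\mathcal K_a+r$ contains all sample dates of season $a+r$, except for two runs of total length at most $b$. Therefore
\[
\|\wh E_a\zeta_{k+r}-\bar\zeta_{a+r}\|_2\le C\bigl(\sqrt b/N+bN^{-3/2}\bigr)\le C\sqrt b/N .
\]
Sum this over the $T$ terms of $B^*$, and use $\sum_j\sum_{r\le b_j}\bar\zeta_{t_j+r}=N(\wh M-M_0)$.

(ii) Put $c=\lfloor b/S\rfloor$ and $X_k=c^{-1/2}\sum_{r=1}^b\zeta_{k+r}$. For $k=Sn+a$ with $0\le a<S$,
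\[
\|X_k-c^{-1/2}(U_{n+c}-U_n)\|_2\le Cc^{-1/2}.
\]
For fixed $q$, the vectors $X_{a+Sci}$, $0\le i<q$, thus converge jointly in law to independent $\cN(0,\Omega)$ vectors $\mathcal Z_i$. Their second moments converge as well, so $|X_k|^2$ is uniformly integrable. Let $f$ be continuous with $|f(x)|\le C(1+|x|^2)$. It follows that
\[
\Bigl\|\frac1q\sum_{i<q}f(X_{a+Sci})-Ef(\mathcal Z_0)\Bigr\|_1\to
\Bigl\|\frac1q\sum_{i<q}f(\mathcal Z_i)-Ef(\mathcal Z_0)\Bigr\|_1=:\varepsilon_q .
\]
By the law of large numbers, $\varepsilon_q\to0$ as $q\to\infty$.

Split $\mathcal K_a$ into consecutive stretches of $qc$ elements, leaving fewer than $qc$ elements over. Split each stretch into $c$ progressions with $q$ terms and step $Sc$. By stationarity, the average of $f(X_k)$ over each progression has the same law as the first average in the last display. The triangle inequality gives
\[
\|\wh E_af(X_k)-Ef(\mathcal Z_0)\|_1\le\varepsilon_q+o(1)+Cqc/N .
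\]
Letting first $N$ and then $q$ tend to infinity, we obtain
\begin{equation}\label{LLN}
\wh E_af(X_k)\pto Ef(\mathcal Z_0)\qquad\text{for each }a .
\end{equation}

The last block contributes $O_P(b/N)$ to the conditional variance of $N^{-1/2}B^*$ and can be dropped. What remains is the conditionally independent sum
\[
\sqrt{c/N}\sum_{j<l}(X_{k_j}-E^*X_{k_j}),\qquad\text{where } c(l-1)/N\to1,\quad c/N\to0 .
\]
By \eqref{LLN}, $\wh E_aX_k\pto0$ and $\wh E_aX_kX_k'\pto\Omega$ for each of the $S$ values of $a$. So the conditional variance tends to $\Omega$. Taking $f(x)=|x|^2\min\{1,(|x|-x_0)_+\}$ in \eqref{LLN} and letting $x_0\to\infty$ verifies Lindeberg's condition in probability. The Lindeberg--Feller theorem, applied along almost surely convergent subsequences, completes the proof.
\end{proof}

\begin{lemma}[Variance of the Joins]\label{L2}
$E^*|J^*-E^*J^*|^2=O_P(l)$.
\end{lemma}

\begin{proof}
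By Jensen's inequality, the random variable
\[
\Xi=|Y_0|+\max_a\Bigl\{(\wh E_a|z_{k+b}|^4)^{1/4}+\sum_{r=0}^b\rho^r(\wh E_a|z_{k+r}|^4)^{1/4}\Bigr\}
\]
has bounded expectation, so $\Xi=O_P(1)$. For $j<l$, put $\xi_j=Y_{k_j+b}-\wh F_{t_j,b}Y_{k_j}$. Given the data, $\xi_j$ depends on $k_j$ only. By \eqref{couple},
\begin{equation}\label{state}
Y^*_{t_{j+1}}=\wh F_{t_j,b}Y^*_{t_j}+\xi_j,\qquad
Y^*_{t_j}=\wh F_{0,t_j}Y_0+\sum_{i<j}\wh F_{t_{i+1},\,(j-i-1)b}\,\xi_i .
\end{equation}
Let $\bar z_j=\sum_{r=1}^b\rho^r|z_{k_j+r}|$, and write $\|\cdot\|_q^*$ for conditional norms. From \eqref{geom} and \eqref{state}, the norms $\|\xi_j\|_4^*$, $\|D_j\|_4^*$ and $\|\bar z_j\|_4^*$ are at most $C\Xi$. Since $|J_j|\le C|D_j|(\bar z_j+|D_j|)$, we get $\|J_j\|_2^*\le C\Xi^2$.

Now replace $k_i$ by an independent copy and mark the resulting quantities by a superscript $(i)$. The terms $J_j$ with $j<i$ do not change, and $\|J_i-J_i^{(i)}\|_2^*\le C\Xi^2$. For $j>i$, \eqref{state} and \eqref{Jj} give
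\begin{align*}
|D_j-D_j^{(i)}|&\le C\rho^{(j-i-1)b}|\xi_i-\xi_i^{(i)}|,\\
|J_j-J_j^{(i)}|&\le C|D_j-D_j^{(i)}|\bigl(\bar z_j+|D_j|+|D_j^{(i)}|\bigr).
\end{align*}
By H\"older's inequality and summation over $j$, $\|J^*-J^{*(i)}\|_2^*\le C\Xi^2$. The Efron--Stein inequality for functions of independent variables (Efron and Stein, 1981; Steele, 1986) now gives
\[
E^*|J^*-E^*J^*|^2\le\frac12\sum_{i=1}^lE^*|J^*-J^{*(i)}|^2\le Cl\,\Xi^4 .\qedhere
\]
\end{proof}

\begin{lemma}[Mean of the Joins]\label{L3}
We have $E^*J^*=(N/b)\{\bar\Lambda_{\gcd(b,S)}+o_P(1)\}$. If the model is correctly specified and Assumption \ref{A2}(ii) holds, then $E^*J^*=O_P(1+\sqrt N/b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: sampling errors.} Define
\[
\delta(r,r')=\max_a\bigl|\wh E_az_{k+r}z_{k+r'}'-E(z_{a+r}z_{a+r'}')\bigr|,\qquad
\delta_N=|\wh\beta-\beta_0|+\delta(b,b)+\sum_{r=0}^b\rho^r\delta(r,0).
\]
Because $z_t$ contains the constant $1$, $\delta(r,r')$ also bounds the errors in the means of $z_{k+r}$ and $z_{k+r'}$. The first two terms of $\delta_N$ are $O_P(N^{-1/2})$, by Theorem \ref{T1}(b) and the bound on $\|U_n\|_2$. The expectations $E\delta(r,0)$ are uniformly bounded, and they tend to zero for each fixed $r$ by the $L^1$ ergodic theorem. Hence $\delta_N=o_P(1)$. If Assumption \ref{A2}(ii) also holds, then $E\delta(r,0)\le C(1+r)^\kappa N^{-1/2}$, where we may take $\kappa\ge0$. In that case $\delta_N=O_P(N^{-1/2})$.

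For the rest of the proof, we work on $\{\delta_N\le1,\ \wh\beta\in\mathcal B\}$ and take $b$ so large that $|\wh F_{a,b}|\le1/2$. The constants in the $O(\cdot)$ terms are non-random and do not depend on $N$, $j$ or $r$. Let $\chi=0$ if the model is correctly specified and $\chi=1$ otherwise, so that $G_{a,r}=O(\chi)$. Put $\Gamma_a=\Var(Y_a)$.

\emph{Step 2: the state at a join.} Fix $j<l$ and write $a=t_j$ and $\wh F=\wh F_{a,b}$. As $Y_{a+b}$ is a subvector of $z_{a+b}$, \eqref{Lambda} shows that $\Cov(Y_{a+b},Y_a)=F_{a,b}\Gamma_a+O(\chi)$. Expand the mean and variance of $\xi_j=Y_{k_j+b}-\wh FY_{k_j}$. The empirical cross-covariance is multiplied by $\wh F=O(\rho^b)$, so its sampling error contributes $O(\delta_N)$. Also $\wh F-F_{a,b}=O(\delta_N)$. We obtain
\begin{align*}
E^*\xi_j&=EY_{a+b}-\wh F\,EY_a+O(\delta_N),\\
\Var^*(\xi_j)&=\Gamma_{a+b}-\wh F\Gamma_a\wh F'+O(\delta_N+\chi\rho^b).
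\end{align*}
Set $x_j=E^*Y^*_{t_j}-EY_{t_j}$ and $W_j=\Var^*(Y^*_{t_j})-\Gamma_{t_j}$. Given the data, $Y^*_{t_j}$ is independent of $k_j$. So \eqref{state} implies
\[
x_{j+1}=\wh Fx_j+O(\delta_N),\qquad W_{j+1}=\wh FW_j\wh F'+O(\delta_N+\chi\rho^b).
\]
The initial values are $x_1=Y_0-EY_0$ and $W_1=-\Gamma_0$. Iterating, we get for all $j\le l$
\[
|x_j|+|x_j|^2+|W_j|\le C\omega_j,\qquad \omega_j=\delta_N+\chi\rho^b+2^{-j}(1+|Y_0|^2).
\]

\emph{Step 3: one join.} Let $j\le l$ and $a=t_j$. We have $E^*D_j=x_j+O(\delta_N)$. Using the independence of $Y^*_{t_j}$ and $k_j$ again,
\begin{align*}
E^*(D_jD_j')&=\Var^*(Y^*_{t_j})+\Var^*(Y_{k_j})+E^*D_j\,E^*D_j'=2\Gamma_a+O(\omega_j),\\
E^*(z_{k_j+r}D_j')&=-\Cov^*(z_{k_j+r},Y_{k_j})+E^*z_{k_j+r}\,E^*D_j'\\
&=-G_{a,r}-P_{a,r}\Gamma_a+O\bigl(\delta(r,0)+\{1+\delta(r,0)\}\omega_j\bigr).
\end{align*}
Insert these expressions into \eqref{Jj} and use $\wh P_{a,r}=P_{a,r}+O(\rho^r\delta_N)$. Each of the two cross terms contributes $-P_{a,r}\Gamma_aP_{a,r}'$, and together they cancel the quadratic term $2P_{a,r}\Gamma_aP_{a,r}'$. All errors carry the weight $\rho^r$. Therefore
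\[
E^*J_j=-\sum_{r=1}^{b_j}\iota_{a+r}\bigl(P_{a,r}G_{a,r}'+G_{a,r}P_{a,r}'\bigr)+O(\omega_j).
\]

\emph{Step 4: summation.} Extending the sum over $r$ to infinity costs $O(\chi\rho^b)$ for $j<l$ and $O(1)$ for $j=l$. Hence
\begin{equation}\label{meanJ}
E^*J^*=\sum_{j=1}^l\Lambda(t_j)+O\bigl(l\delta_N+\chi l\rho^b+1+|Y_0|^2\bigr).
\end{equation}
Modulo $S$, the $t_j$ run periodically through the $S/d$ multiples of $d=\gcd(b,S)$. Thus $\sum_j\Lambda(t_j)=(N/b)\bar\Lambda_d+O(1)$. Since $l=O(N/b)$ and $N/b\to\infty$, the first assertion follows. Under correct specification, $\Lambda=0$ and $\chi=0$. The second assertion then follows from \eqref{meanJ} and $\delta_N=O_P(N^{-1/2})$.
\end{proof}

\section{Proofs of Corollaries \ref{C1} and \ref{C2} and Example \ref{Ex}}\label{AppC}

\begin{proof}[Proof of Corollary \ref{C1}]
By Theorem \ref{T2}(b),
\[
\sqrt N(\wh\theta^*-\wh\theta)=\sqrt N(\wh\theta^*-\theta^\dagger)+\frac{\sqrt N}{b}\bigl\{\Delta_{\gcd(b,S)}+o_P(1)\bigr\}+o_P(1).
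\]
Together with Theorem \ref{T2}(a), this gives the first statement and (i). If $b^2/N\not\to\infty$, then $\sqrt N/b\to\lambda\in(0,\infty]$ along a subsequence. For $\Delta_d\ne0$, the bootstrap law along this subsequence either converges to a shifted normal law or escapes to infinity. This proves (ii). In (iii), both endpoints of the interval equal
\[
\theta_i^\dagger+O_P(N^{-1/2})=\theta_{0,i}+b^{-1}\{\Delta_{d,i}+o_P(1)\}.
\]
They lie on the same side of $\theta_{0,i}$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
By \eqref{geom}, the derivatives of $\Theta_k(s;\cdot)$ are bounded and continuous at $\theta_0$, uniformly in $(k,s)$. Hence, as $\theta_1,\theta_2\to\theta_0$,
\[
\sup_{k,s}\bigl|\Theta_k(s;\theta_1)-\Theta_k(s;\theta_2)-\dot\Theta_k(s;\theta_0)(\theta_1-\theta_2)\bigr|=o(|\theta_1-\theta_2|).
\]
Moreover, $x\mapsto\sup_{k,s}|\dot\Theta_k(s;\theta_0)x|$ is continuous. The assertions follow from Theorems \ref{T1} and \ref{T2} and the continuous mapping theorem.
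\end{proof}

\begin{proof}[Calculation for Example \ref{Ex}]
Assumption \ref{A3} holds with $\eta_t=w_t$, and $Ey_t^2=1$. As $z_t=(1,y_t,y_{t-1})'$, the fitted slope is $\sum_sM_{23}(s)/\sum_sM_{33}(s)$. At $M_0$ it equals $\bar\phi$, which is stable. Its derivative in a direction $M$ is half the third entry of $\sum_sK_sM(s)$, where $K_s=(0,1,-\bar\phi)$. We have $K_{a+r}P_{a,r}=0$, the third entry of $P_{a,r}$ is $\bar\phi^{\,r-1}$, and
\[
K_{a+r}G_{a,r}=\Cov(\epsilon_{a+r},y_a)=(\phi_{a+r}-\bar\phi)\prod_{i=1}^{r-1}\phi_{a+i}.
\]
So the slope coordinate of $\dot g\Lambda(a)$ is $-\lambda_a/2$, where $\lambda_a=\sum_{r\ge1}\bar\phi^{\,r-1}\Cov(\epsilon_{a+r},y_a)$. Summing over odd and even $r$ separately gives
\[
\lambda_1=-\frac{\psi(1-\bar\phi\phi_2)}{1-\bar\phi^2\phi_1\phi_2},\qquad
\lambda_2=\frac{\psi(1-\bar\phi\phi_1)}{1-\bar\phi^2\phi_1\phi_2}.
\]
By \eqref{Delta}, the slope coordinates of $\Delta_1$ and $\Delta_2$ are $-(\lambda_1+\lambda_2)/2$ and $-\lambda_2$, as claimed.
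\end{proof}

\section{Proof of Proposition \ref{P1}}

We may take $\nu=0$. Let $\bar y_1,\bar y_2$ be the seasonal sample means and $\wh\tau_1,\wh\tau_2$ the estimated standard deviations. Then $\wh\nu=(\bar y_1+\bar y_2)/2$ and $\wh u_t=(y_t-\wh\nu)/\wh\tau_t$. The standardized residuals have sample mean
\[
\bar u=\tfrac14(\bar y_1-\bar y_2)\bigl(\wh\tau_1^{-1}-\wh\tau_2^{-1}\bigr).
\]
Since $\tau_1\ne\tau_2$, $\sqrt N\bar u$ has a nondegenerate normal limit.

Let $\mathcal E$ be the event that $\tau_s/2\le\wh\tau_s\le2\tau_s$ for $s=1,2$. Its probability tends to one. Splitting a non-random set $I\subset\{1,\dots,T\}$ by season shows that
\begin{equation}\label{ubound}
\Bigl\|1_{\mathcal E}\sum_{t\in I}\wh u_t\Bigr\|_2\le C\bigl(\sqrt{\#I}+\#I/\sqrt T\bigr)\le C\sqrt{\#I}.
\end{equation}
The bootstrap statistic is
\[
X^*=\sqrt N(\wh\nu^*-\wh\nu)=\frac{\sqrt N}{T}\sum_{j=1}^l\sum_{r=1}^{b_j}\wh\tau_{t_j+r}\wh u_{k_j+r}.
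\]
Apply \eqref{ubound} to the odd and even dates in each block. As the blocks are conditionally independent, $E\{1_{\mathcal E}\Var^*(X^*)\}\le CNlb/T^2\le C$. Next, $E^*\wh u_{k_j+r}$ averages all but $b-1$ of the standardized residuals. So \eqref{ubound} gives $\|1_{\mathcal E}(E^*\wh u_{k_j+r}-\bar u)\|_2\le C\sqrt b/N$, and hence
\[
E^*X^*=\tfrac12(\wh\tau_1+\wh\tau_2)\sqrt N\bar u+o_P(1).
\]
Thus $E^*X^*$ has a nondegenerate limit, and $E^*(X^{*2})=O_P(1)$.

The law of $\sqrt N(\wh\nu-\nu)$ is a fixed centered normal law. If the bootstrap were consistent, the conditional mean of $X^*$ clipped to $[-x_0,x_0]$ would tend to zero in probability for every $x_0$. Clipping changes the conditional mean by at most $E^*(X^{*2})/x_0$. It would follow that $E^*X^*\pto0$, a contradiction. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

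Andrews, D.W.K. (2004). The block--block bootstrap: improved asymptotic refinements. \emph{Econometrica} 72, 673--700.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.

Boubacar Ma\"inassara, Y. and Ursu, E. (2023). Estimating weak periodic vector autoregressive time series. \emph{TEST} 32, 958--997.

Brockwell, P.J. and Davis, R.A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.

Br\"uggemann, R., Jentsch, C. and Trenkler, C. (2016). Inference in VARs with conditional heteroskedasticity of unknown form. \emph{J. Econometrics} 191, 69--85.

Davison, A.C. and Hinkley, D.V. (1997). \emph{Bootstrap Methods and Their Application}. Cambridge University Press.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

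Dudek, A.E., Le\'skow, J., Paparoditis, E. and Politis, D.N. (2014). A generalized block bootstrap for seasonal time series. \emph{J. Time Series Anal.} 35, 89--114.

Dzikowski, D. and Jentsch, C. (2024). Structural periodic vector autoregressions. arXiv:2401.14545.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Empting, L., \"Ozt\"urk, S., Maxand, S. and Wagner, K. (2026). Inference in panel SVARs with two-way dependence. arXiv:2610.11898.

Gon\c{c}alves, S. and White, H. (2004). Maximum likelihood and the bootstrap for nonlinear dynamic models. \emph{J. Econometrics} 119, 199--219.

Hall, P. and Horowitz, J.L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. \emph{Econometrica} 64, 891--916.

Jentsch, C. and Lunsford, K.G. (2019). The dynamic effects of personal and corporate income tax changes in the United States: comment. \emph{Amer. Econ. Rev.} 109, 2655--2678.

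Jentsch, C. and Lunsford, K.G. (2022). Asymptotically valid bootstrap inference for proxy SVARs. \emph{J. Bus. Econ. Statist.} 40, 1876--1891.

Jentsch, C., Politis, D.N. and Paparoditis, E. (2015). Block bootstrap theory for multivariate integrated and cointegrated processes. \emph{J. Time Series Anal.} 36, 416--441.

K\"unsch, H.R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.} 17, 1217--1241.

Lahiri, S.N. (2001). Effects of block lengths on the validity of block resampling methods. \emph{Probab. Theory Related Fields} 121, 73--97.

Paparoditis, E. and Politis, D.N. (2003). Residual-based block bootstrap for unit root testing. \emph{Econometrica} 71, 813--855.

Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. \emph{Statist. Probab. Lett.} 28, 65--72.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.

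Steele, J.M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 753--758.

Street, J.C. and Sykulski, A.M. (2026). Shifted block bootstrap for Granger causality testing. arXiv:2612.29000.

Synowiecki, R. (2007). Consistency and application of moving block bootstrap for non-stationary time series with periodic and almost periodic structure. \emph{Bernoulli} 13, 1151--1178.

Tewes, J., Politis, D.N. and Nordman, D.J. (2019). Convolved subsampling estimation with applications to block bootstrap. \emph{Ann. Statist.} 47, 468--496.

Ursu, E. and Duchesne, P. (2009). On modelling and diagnostic checking of vector periodic autoregressive time series models. \emph{J. Time Series Anal.} 30, 70--96.

Wu, W.B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, W.B. (2007). Strong invariance principles for dependent random variables. \emph{Ann. Probab.} 35, 2294--2320.

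\endgroup
\end{document}
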